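# Optimal accuracy of resilient distributed resource allocation under rate-bounded false data injection attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible accuracy is studied for distributed resource allocation under false data injection (FDI) attacks that are bounded and have rate at most $\delta$. The costs are strongly convex with Lipschitz gradients, the graph is undirected and connected, and the measurements are noise-free. Cai, Nan and Gao obtained the error $O(1/w_0)$ with an extended state observer of bandwidth $w_0$. We define the gain $w$ of an algorithm as the $\alpha$-Hölder constant of its closed-loop vector field. For $1/2<\alpha\le1$ and large $w$, the least worst-case error has exact order $(\delta/w^2)^{1/(2\alpha-1)}$. For $\alpha=1/2$, a fixed gain gives an error that is exponentially small in the observer order. For every $\alpha<1/2$, one finite-dimensional, time-invariant, locally $\alpha$-Hölder observer gives exact convergence with bounded states, without knowing any bound on the attack. This is impossible for $\alpha>1/2$. Our observers start from prescribed states and use the same signals as that of Cai, Nan and Gao. An example illustrates the bounds.

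## I. Introduction

In distributed resource allocation, a network of agents divides a fixed resource at least total cost, as in the economic dispatch of generators. Continuous-time primal-dual algorithms solve this problem by local communication [2], and robust statistics have been used to protect primal-dual methods against Byzantine messages [3].

Cai, Nan and Gao [1] considered false data that are bounded and have bounded derivatives. They estimated these data by linear and nonlinear extended state observers (ESOs), the latter under conditions of the type used in [4]. They proved that the ultimate allocation error is $O(1/w_0)$, where $w_0$ is the observer bandwidth. This leaves two questions: how fast can the error decrease with the gain, and can it be zero?

Several methods reject or reconstruct arbitrary signals of bounded rate exactly. The super-twisting algorithm [5] and its adaptive versions [6] have discontinuous vector fields. Asymptotic funnel control [7] uses an unbounded time-varying gain. The differentiator of [8] stores a window of past measurements. On the negative side, Bin, Astolfi and Marconi [9] showed that smooth finite-dimensional regulators cannot in general remain exact under small $C^0$ perturbations of the plant. These results do not cover the range between smooth and discontinuous dynamics, where nonlinear ESOs with fractional powers lie.

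We treat this range for arbitrary attacks of bounded size and rate. The attacks need not be periodic or generated by an exosystem. The main contributions, in the setting of Section II, are as follows.

1) For $1/2<\alpha\le1$ and large gain $w$, an error of order $(\delta/w^2)^{1/(2\alpha-1)}$ is shown to be unavoidable. The bound holds for centralized algorithms of any order, and only one actuator is attacked.

2) An explicit distributed algorithm attains this order with $O(\log w)$ states per channel. For $\alpha=1/2$, its gain stays bounded while its error decreases exponentially with its order.

3) For every $\alpha<1/2$, a locally $\alpha$-Hölder, time-invariant observer of finite order is constructed. From a prescribed initial state, it keeps all states bounded and gives exact convergence. It does not depend on the costs, the graph or the attack bounds.

The third construction borrows control with a guide [10], clocked computation by differential equations [11], and an embedding theorem [12]. Its main new ingredient is a way to update arbitrarily many correction terms continuously in a state space of fixed dimension.

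Section II formulates the problem. Section III treats $\alpha\ge1/2$, and Section IV treats $\alpha<1/2$. Section V gives an example, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the maximum norm, and $|\cdot|$ is the Euclidean or $\ell^2$ norm. The function $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$ acts componentwise. Positive constants $C$ may change from line to line.

## II. Problem formulation

### A. Resource Allocation Problem

Agents $i=1,\dots,N$ choose $x_i\in\mathbb R^n$ to solve
$$\min f(X)=\sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i x_i=\sum_i d_i .$$

**Assumption 1.** Each $f_i$ is strongly convex with Lipschitz gradient. The communication graph is undirected and connected.

Let $X^*$ be the optimal allocation, and let $L$ be the Kronecker product of the graph Laplacian with $I_n$. For $\gamma=(X,\Lambda,Z)$, the nominal algorithm of [1], [2] is $\dot\gamma=\Phi(\gamma)$, where
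$$\Phi(\gamma)=\big(-\nabla f(X)-\Lambda,\ -L\Lambda-LZ+X-d,\ L\Lambda\big).$$
It has an equilibrium with $X=X^*$ [1, Lemma 1]. Adding a common vector to all $z_i$ preserves equilibria.

### B. Attack Model

As in [1], the attacks combine into an additive signal $\kappa(t)$ in the equation for $\gamma$.

**Assumption 2.** For some $D,\delta>0$, every component of $\kappa$ is bounded by $D$ and is $\delta$-Lipschitz.

An unknown drift $g_i(x_i)$ can be included in $\kappa$. In that case, Assumption 2 is required of the combined signal along the solution.

### C. Gain and Error of an Algorithm

An *algorithm* is a finite-dimensional system
$$\dot\zeta=\Psi(\zeta)+(\kappa(t),0),\qquad\zeta=(\gamma,\zeta_c),$$
with continuous $\Psi$ and a prescribed initial value of the internal state $\zeta_c$. Solutions need not be unique. Its *$\alpha$-gain* is
$$\sup_{0<\|\zeta-\zeta'\|\le1}\frac{\|\Psi(\zeta)-\Psi(\zeta')\|}{\|\zeta-\zeta'\|^\alpha}.$$
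The gain accounts for both the observer dynamics and the feedback.

The *error* of an algorithm is the supremum of $\limsup_{t\to\infty}\|X-X^*\|$ over all solutions and all attacks with given bounds $D,\delta$. Let $E_\alpha(w)$ be the infimum of the errors of algorithms with $\alpha$-gain at most $w$. With $\hat\kappa/w_0$ as a state, the linear ESO of [1] has $1$-gain $O(w_0)$. Its guarantee therefore reads $E_1(w)=O(1/w)$.

### D. Observer-Based Distributed Algorithms

Our algorithms have the form
$$\dot\gamma=\Phi(\gamma)+\kappa-\hat\kappa,\qquad\dot{\hat\gamma}=\Phi(\gamma),\qquad e=\gamma-\hat\gamma,\tag{1}$$
with $e=0$ initially. Thus $\dot e=\kappa-\hat\kappa$. Each component of $\hat\kappa$ is produced by a separate observer driven by the same component of $e$.

Like the observer input $u_{io}$ in [1], the equation for $\hat\gamma$ uses uncorrupted neighbor values. These are available under actuator attacks. Under sensor attacks, their availability is an assumption inherited from [1].

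**Lemma 1.** Suppose that Assumption 1 holds and $e$ is bounded. Then $\gamma$ and $\hat\gamma$ in (1) are bounded, and
$$\limsup\|X-X^*\|\le C\limsup\|e\|,$$
where $C$ depends only on the costs and the graph.

*Proof:* The mean of the $\hat z_i$ is constant. Let $(\tilde X,\tilde\Lambda,\tilde Z)$ be the deviation of $\hat\gamma$ from the equilibrium with that mean, so that $|\tilde Z|\le C|L\tilde Z|$. Put
$$U=\tfrac12\big(|\tilde X|^2+|\tilde\Lambda|^2+|\tilde Z|^2\big)+\epsilon\big(\tilde X^T\tilde\Lambda+\tilde\Lambda^TL\tilde Z\big).$$
Along the nominal flow, the first term has derivative at most $-m_f|\tilde X|^2-\tilde\Lambda^TL\tilde\Lambda$, where $m_f$ is the strong convexity constant. By Young's inequality, the second bracket has derivative at most
$$-\tfrac12|\tilde\Lambda|^2-\tfrac12|L\tilde Z|^2+C\big(|\tilde X|^2+\tilde\Lambda^TL\tilde\Lambda\big).$$
For small $\epsilon$, $U$ is therefore positive definite and decays exponentially along that flow. Since $\dot{\hat\gamma}=\Phi(\hat\gamma+e)$ and $\Phi$ is Lipschitz, we have $\dot U\le-U/C+C\|e\|^2$ along (1). The claims follow from $\gamma=\hat\gamma+e$. ∎

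## III. Optimal accuracy for $\alpha\ge1/2$

### A. Lower Bound

The proof compares two attacks with a common past, a standard device for lower bounds (see, e.g., [8]).

**Theorem 1.** Let $1/2<\alpha\le1$ and $D,\delta>0$.

(a) For all sufficiently large $w$,
$$E_\alpha(w)\ge\frac14\Big(\frac{\delta}{16w^2}\Big)^{1/(2\alpha-1)}.$$

(b) If $\Psi$ is locally $\alpha$-Hölder, then some attack satisfying Assumption 2 admits a solution that is unbounded or has $X\not\to X^*$.

*Proof:* (a) Define $\tau$ by $4w\tau^{2\alpha-1}=\delta^{1-\alpha}$. Take $w$ so large that
$$\tau\le\min\{1/2,\ D/\delta,\ (2\delta)^{-1/2}\}.\tag{2}$$
Suppose that an attack and a solution have been chosen up to an integer time $k$, with $\kappa(k)=0$. On $[k,k+1]$, attack one component of one actuator by either of the signals
$$\pm\delta\max\{0,\min\{t-k,\ k+2\tau-t\}\}.$$
Choose a solution for each sign.

On $[k,k+\tau]$, the attacks contribute $\delta(t-k)^2$ to the difference of these solutions, in the attacked coordinate. While the difference has norm at most $2\delta\tau^2$, the contribution of $\Psi$ is at most
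$$\tau w(2\delta\tau^2)^\alpha\le\delta\tau^2/2.$$
Hence the norm stays below $2\delta\tau^2$, and the attacked coordinates differ by at least $\delta\tau^2/2$ at time $k+\tau$. One of the two solutions then has $\|X-X^*\|\ge\delta\tau^2/4$. Keep it and repeat at time $k+1$. Since $\delta\tau^2=(\delta/(16w^2))^{1/(2\alpha-1)}$, this proves (a).

(b) Let $w_k\ge1$ be the least number that bounds both $\|\Psi\|$ and its Hölder constant on the unit ball about $\zeta(k)$. Use the same construction with the largest $\tau_k$ that satisfies (2), $4w_k\tau_k^{2\alpha-1}\le\delta^{1-\alpha}$, and $(w_k+D)\tau_k\le1$. The last condition keeps both solutions in the ball until time $k+\tau_k$. If the resulting solution is bounded, then $\inf_k\tau_k>0$, so $X\not\to X^*$. ∎

### B. An Algorithm That Attains the Bound

Consider one scalar channel. Fix $m\ge1$, and put $\tau_j=2^{-j}$ and $\tau=\tau_m$. Let $\psi$ be odd, with $\psi(x)=x$ on $[0,1]$ and $\psi(x)=\sqrt{2x-1}$ for $x\ge1$. The observer is
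$$\begin{aligned}\dot\xi_j&=2\delta\tau_j(q_{j+1}-q_j),\qquad\xi_j(0)=0,\qquad0\le j<m,\\ \hat\kappa&=\xi_0+\sum_{j=1}^{m-1}\delta\tau_jq_j+p,\qquad p=\delta\tau\,\psi\Big(\frac{6e}{\delta\tau^2}\Big),\end{aligned}\tag{3}$$
where $q_0=0$, $q_j=\operatorname{sat}(\xi_j/(\delta\tau_j^2))$ for $0<j<m$, and $q_m=\operatorname{sat}(p/(\delta\tau))$.

This is a regularized super-twisting law [5] whose integrator is spread over $m$ scales. Only states of small amplitude react sharply.

**Lemma 2.** Under Assumption 2, $e$ and the states of (3) are bounded, and $\limsup|e|\le\delta\tau^2/2$.

*Proof:* For $j\ge1$, the interval $|\xi_j|\le\delta\tau_j^2$ is invariant. Hence $u=\hat\kappa-p$ equals $\sum_{j<m}\xi_j/\tau_j$, and $\dot u=2\delta q_m$. With $y=\kappa-u$, we have almost everywhere
$$\dot y=\dot\kappa-2\delta\operatorname{sat}\frac p{\delta\tau},\qquad\dot p=\frac{6\delta(y-p)}{\max\{\delta\tau,|p|\}}.$$
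Three facts follow.

- $|p|$ decreases when $|p|>|y|$.
- If $\max\{\delta\tau,|p|\}\le R$, then $\frac d{dt}|y-p|\le3\delta-6\delta|y-p|/R$.
- $|y|$ decreases at rate at least $\delta$ when $|y|\ge\delta\tau+|y-p|$.

Apply them on $[0,T]$ with $R=\max\{\delta\tau,\max_{[0,T]}|y|\}$. Since $p(0)=0$ and $|y(0)|\le D$, they give $R\le\delta\tau+\max\{D,R/2\}$. This proves boundedness.

Now take $R=\max\{\delta\tau,\limsup|y|\}$. The same facts give $\limsup|p|\le R$, then $\limsup|y-p|\le R/2$, and then $R\le\delta\tau+R/2$. Thus $\limsup|p|\le2\delta\tau$, which implies $\limsup|e|\le5\delta\tau^2/12$. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. For $1/2<\alpha\le1$ and all sufficiently large $w$,
$$\frac14\Big(\frac{\delta}{16w^2}\Big)^{1/(2\alpha-1)}\le E_\alpha(w)\le C\Big(\frac{\delta}{w^2}\Big)^{1/(2\alpha-1)}.$$
The upper bound is attained by (1), (3) with $m=O(\log w)$. Moreover, for every $m$, this algorithm has $\frac12$-gain at most $C(1+\sqrt\delta)$ and error at most $C\delta4^{-m}$. The constants $C$ depend only on $\alpha$, the costs and the graph.

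*Proof:* Lemmas 1 and 2 give the error bound $C\delta\tau^2$. Under a state increment of norm $r\le1$, the term $\delta\tau_jq_j$ changes by at most $C\min\{\delta\tau_j,r/\tau_j\}$. The sum of these bounds over $j\le m$ is at most
$$C\min\{\sqrt{\delta r},\,r/\tau\}\le C\delta^{1-\alpha}\tau^{1-2\alpha}r^\alpha,\qquad1/2\le\alpha\le1.$$
The same estimate holds for $p$, because $\psi$ is both Lipschitz and $\frac12$-Hölder. The remaining terms are Lipschitz uniformly in $m$. So the $\alpha$-gain is at most $C(1+\delta^{1-\alpha}\tau^{1-2\alpha})$.

For $\alpha>1/2$, take the largest $m$ for which this is at most $w$. Then $\delta\tau^2\le C(\delta/w^2)^{1/(2\alpha-1)}$. The lower bound is Theorem 1. ∎

**Remark 1.** Among Lipschitz algorithms, the rate $1/w$ of [1] can be improved to the familiar proportional-integral rate $1/w^2$, and no further. The optimal exponent $2/(2\alpha-1)$ tends to infinity as $\alpha$ decreases to $1/2$.

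## IV. Exact resilient algorithm for $\alpha<1/2$

Letting $m\to\infty$ in (3) requires infinitely many states. Storing them as digits of one number would require rounding, which a continuous system cannot always finish in bounded time [13]. We instead store them on finite graphs, where undecided values are valid states.

We first build a discrete-time system of fixed dimension, called the *guide*, that tracks a scalar signal. We then interpolate its runs by a Hölder vector field and steer the observer along them.

Fix an integer $P\ge5$, to be chosen in Lemma 6. Constants may depend on $P$. Put
$$M_j=400j^2,\qquad s_0=1,\qquad s_j=\frac{s_{j-1}}{M_j},\qquad A_j=s_j\prod_{i>j}\Big(1+\frac9{M_i}\Big).$$
Then $s_j\le A_j\le2s_j$ and $A_{j-1}=(M_j+9)A_j$. Since $\log(1/s_j)\sim2j\log j$, we also have $C^j=s_j^{-o(1)}$ and $M_j^j=s_j^{-1-o(1)}$.

### A. Registers and Cells

A *register* holds a point of a finite connected metric graph $\Gamma$. The graph of an empty register is a single vertex.

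Let $j\ge1$, and suppose that all edges of $\Gamma$ have length at least $s_{j+1}^2$. Cut each edge into the least even number of equal *pieces* of length at most $s_{j+1}^2$. Each piece has length at least $s_{j+1}^2/3$. Call the vertices and cut points *nodes*. Let $W:\Gamma\to[-1,1]$ equal $1$ at the vertices, alternate between $1$ and $-1$ at successive nodes, and be linear on pieces.

For a *threshold* $\theta\in[A_{j+1},A_j]$, define
$$\Gamma[j,\theta]=\{(p,c)\in\Gamma\times\mathbb R:\ W(p)=\operatorname{sat}(c/\theta),\ |c|\le2A_j-\theta\},$$
with the path metric given by $|dp|+s_j|dc|$. This graph has a slanted edge over each piece and, if $\theta<A_j$, a vertical edge over each node. We say that a *cell* of level $j$, with *content* $c$, is now on top of the register.

Thresholds will be integer multiples of $A_{j+1}$. All new edges then have length at least $s_{j+1}^2$, so the construction can be repeated at any higher level.

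There are three operations.

- *Push* maps $p$ to $(p,\theta W(p))$.
- *Pop* maps $(p,c)$ to $p$. It is $1$-Lipschitz.
- A *deposit* of $b$ with *budget* $B$, where $|b|\le B\le\theta-A_{j+1}$, maps $(p,c)$ to $(p',c+b)\in\Gamma[j,\theta-B]$. If $p$ is a node, then $p'=p$. Otherwise, $p'$ is the point of the same closed piece with $W(p')=\operatorname{sat}((c+b)/(\theta-B))$.

At a node we have $|c|\ge\theta$, so $c+b$ has the sign of $c$ and $|c+b|\ge\theta-B$. Hence the deposit is well defined and continuous. On a piece, $p'$ is a function of $c+b$ with slope at most $s_{j+1}^2/(2A_{j+1})\le s_{j+1}\le s_j$. Therefore
$$\begin{aligned}\operatorname{dist}(p,p')&\le s_{j+1}^2,\\ \operatorname{dist}(p',\tilde p')&\le\operatorname{dist}\big((p,c),(\tilde p,\tilde c)\big)+s_{j+1}|b-\tilde b|.\end{aligned}\tag{4}$$

### B. The Guide

The guide of depth $J\ge2$ consists of a real number $c_0$ and $8P$ registers. The registers form $P$ *pools*, each split into two *groups* of four. Cells of level $j$ are placed in pool $j\bmod P$.

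*Window* $(j,k)$ is the time interval $[ks_j,(k+1)s_j)$. For $1\le j<J$, it has its own cell $(j,k)$, which is called *open* during the window. At the midpoint of window $(j,k)$, an *event* of level $j$ occurs.

- If $1\le j<J$, cell $(j,k-1)$ is popped and cell $(j,k+1)$ is pushed with threshold $A_j$. Let $c$ and $c^+$ be their contents. The amount $b_j=c-c^+$ is deposited in the open cell of level $j-1$, or added to $c_0$ if $j=1$.
- If $j=J$, an external *input* $b_J\in[-s_J,s_J]$ is deposited in the open cell of level $J-1$.

Two cells of each level $1\le j<J$ exist at any time. Since every $M_j$ is even, no two events are simultaneous. States are taken to be right-continuous in time.

It remains to assign registers and budgets. The *blocks* of level $j$ are the intervals of length $s_{j-1}/2$ centered at the multiples of $s_{j-1}/2$. They are unions of windows of level $j$. Successive blocks use the two groups of the pool alternately.

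An event at the center of such a block has level less than $j$, and it uses at most two registers of any one pool. Take the first two registers of the block's group that this event does not use. Assign one to the block's cells with even $k$, and the other to those with odd $k$. This defines the assignment by induction on $j$.

The budget of the event in window $(j,k)$ is $A_j$ if windows $(j,k-1)$ and $(j,k+1)$ lie in the same block. Otherwise it is $3A_j$.

**Lemma 3.** The guide is well defined, and its graphs depend only on $J$ and $t\bmod1$.

*Proof:* For each $i>j$, an event of level $j$ is at the center of a block of level $i$. The two existing cells of level $i$ belong to this block, so they avoid the registers used by the event. Consecutive cells of one level use different registers, and adjacent levels use different pools. Thus every operation acts on the top of a register, levels increase upward in each register, and the graph below a cell is unchanged during its life.

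A window of level $j-1$ contains $M_j$ events of level $j$, exactly four of which have budget $3A_j$. The threshold of its cell therefore falls from $A_{j-1}$ to $A_{j-1}-(M_j+8)A_j=A_j$, as required.

For $j<J$, we always have $|c-c^+|\le3A_j$. Within one block, the pop and the push use the same register, so $c^+=A_j\operatorname{sat}(c/A_{j+1})$. Together with $|c|\le2A_j$, this gives $|c-c^+|\le A_j$. Inputs satisfy $|b_J|\le A_J$. Hence all budgets are respected.

Finally, the graphs are determined by the schedule, which is $1$-periodic. ∎

### C. Output of the Guide

An event is *pending* during the first half of its window. For $\sigma\in\{0,1\}^{J-1}$, we read the state as if the pending events of the levels with $\sigma_j=1$ had already occurred.

Precisely, set $\sigma_J=0$ and perform the following step on a copy of the state for $j=J-1,\dots,1$. Compute the amount $b_j$ of the pending event of level $j$, with $b_j=0$ if there is none. Record
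$$v_j(\sigma)=(\text{sum of the two contents of level }j)+\sigma_{j+1}b_{j+1}-\sigma_jb_j.$$
If $\sigma_{j+1}=1$ and an event of level $j+1$ is pending, deposit $b_{j+1}$ in the open cell of level $j$. Then pop both cells of level $j$.

At the end, put $v_0=c_0+\sigma_1b_1$. Note that $b_j$ does not involve the register of the open cell of level $j$. In particular, setting $\sigma_J=1$ just before an input reproduces the effect of that input.

**Lemma 4.** Changing one bit $\sigma_i$, $1\le i\le J$, leaves $v_j$ unchanged for $j>i$. It changes each $s_jv_j$ by at most $Cs_i^{2-3/P}$, and it changes $\sum_jv_j-\sigma_Jb_J$ by at most $2s_i/M_i$.

*Proof:* The first claim follows from the order of the steps. For the others, let $d_j$ be the sum of the distances between the two copies over the registers of pool $j\bmod P$, just before step $j$. Then $d_j=0$ for $j\ge i-P$.

The function $W$ of level $j$ has slope at most $6/s_{j+1}^2$. So the two values of $b_j$ differ by at most
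$$(1/s_j+6A_j/s_{j+1}^2)\,d_j\le13M_{j+1}^2d_j/s_j.\tag{5}$$
After step $j$, the pool is next used at step $j-P$. By (4) and (5), for $j>P$,
$$d_{j-P}\le d_j+13M_{j+2}^2d_{j+1}+s_i^2\mathbf 1_{\{j=i-1\}}.\tag{6}$$
Downward induction gives
$$d_j\le s_i^2(14M_i^2)^{(i-j)/P}\le s_i^{2-2/P-o(1)}.$$
Combining this with (5) and $|b_i|\le6s_i$ proves the second claim.

For $j>P$ we have $s_j\le s_{j-P}/4$ and $13M_{j+2}^2s_{j+1}\le s_{j-P}/4$. Dividing (6) by $s_{j-P}$ and summing therefore yields
$$\sum_j\frac{d_j}{s_j}\le\frac12\sum_j\frac{d_j}{s_j}+\frac{s_i}{M_i}.$$
In $\sum_jv_j-\sigma_Jb_J$, all amounts $b_j$ cancel and only the contents remain. Their sum changes by at most $\sum_jd_j/s_j\le2s_i/M_i$. ∎

Let $\chi_i(t)=\sin^2(\pi t/s_i)$ while an event of level $i$ is pending, and $\chi_i(t)=0$ otherwise. Put $q_i(t)=\max\{0,\sin(2\pi t/s_i)\}$, so that $\dot\chi_i=\pi q_i/s_i$ between events.

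Let $\mathbb E$ denote the average over independent bits $\sigma_i$, $i<J$, with means $\chi_i(t)$. This is only notation for a deterministic interpolation. Let $\Delta_S$ denote the mixed difference (value at $1$ minus value at $0$) in the bits indexed by $S$. For $j\ge0$ and finite $S\subset\{i:i\ge\max(j,1)\}$, define
$$Y_{j,S}=s_j\Big(\prod_{i\in S}q_i^2\Big)\mathbb E[\Delta_Sv_j],\qquad V=\sum_j\frac{Y_{j,\emptyset}}{s_j}.$$
The *level* of $Y_{j,S}$ is $\max(\{j\}\cup S)$. Coordinates of level at least $J$ are zero. The number $V$ is the output of the guide.

The vector $Y$ is continuous across an event of level $i<J$. At that time, $q_{i'}=0$ for $i'\ge i$, $\chi_{i'}=0$ for $i'>i$, and $\chi_i$ falls from $1$ to $0$. When all higher bits are zero, the reading before the event with $\sigma_i=1$ equals the reading after it. The start of a window causes no jump either, because $\chi$ and $q$ then vanish at its level and at all higher levels.

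A *run* of the guide is defined as follows.

- It starts at an integer time $J_0\ge2$, with $c_0$ chosen so that $V=0$.
- It has depth $J$ on $[J,J+1)$. At time $J+1$, the two cells of level $J$ are pushed with their scheduled thresholds.
- Each input is $b_J=s_J\operatorname{sat}((\hat a-V(t^-))/s_J)$ for some *target* $\hat a\in[-1,1]$.

**Lemma 5.** Every run satisfies $|c_0|\le3$. Suppose that, from some time on, $a(t)$ is $\frac12$-Lipschitz and each target is within $s_J$ of the value of $a$ at its input time. Then $|V-a|\le Cs_{J-1}$ on $[J,J+1)$ for all large $J$.

*Proof:* By Lemma 4, $|\dot V|\le\sum_i2\pi/M_i<0.03$ between jumps. An input changes $V$ by $b_J$, up to an error of at most $2s_J/M_J<0.01s_J$. The pushes at time $J+1$ change $V$ by at most $4s_J$, and these bounds sum to less than $0.01$.

When $|V|\ge1+s_J$, the input has size $s_J$ and points toward zero. Hence $|V|\le2$. Since $|V-c_0|\le\sum_{j\ge1}4A_j<1$, we get $|c_0|\le3$.

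Under the additional hypotheses, let $\epsilon$ be the value of $|V-a|$ just before an input. Apart from the pushes, its value just before the next input is at most $\max\{\epsilon-0.4s_J,\,2s_J\}$. There are $1/s_J$ inputs in $[J,J+1)$, so the error eventually falls to $O(s_J)$ by the end of each such interval. This proves the claim. ∎

### D. A Hölder Vector Field for All Runs

We use two published results.

*Embedding theorem* ([12], case of thickness exponent zero). Let $\mathcal K$ be a compact subset of a real Hilbert space with finite upper box dimension. Suppose that, as $\epsilon\to0$, it lies within $\epsilon$ of a subspace of dimension $\epsilon^{-o(1)}$. Then, for each $\vartheta\in(0,1)$, there is a bounded linear map $\Pi$ into some $\mathbb R^{n_0}$ such that $|Y-Y'|\le C|\Pi Y-\Pi Y'|^\vartheta$ on $\mathcal K$.

*Extension theorem* [14]. A bounded Hölder or Lipschitz map from a subset of a metric space into a Euclidean space has a bounded extension with the same exponent.

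**Lemma 6.** For each $\beta\in(0,1/2)$, there are an integer $P$, a bounded linear map $\Pi:\ell^2\to\mathbb R^{n_0}$, and bounded $\beta$-Hölder maps $F(t,\xi)$ and $h(\xi)$, with $F$ $1$-periodic in $t$, that have the following property. Along every run, $\xi^*=\Pi Y$ satisfies $h(\xi^*)=V$ and
$$\dot\xi^*=F(t,\xi^*),$$
except for jumps at input times and integer times. Each jump in $[J,J+1)$ has norm at most $Cs_J^{1/(1-\beta)}$.

*Proof:* Choose $\beta'\in(\beta,1/2)$ and $P$ with $(2-4/P)(1-\beta')>1$. Put $R_m=Cs_m^{2-4/P}$ with $C$ large. There are at most $(m+1)2^m$ coordinates of level $m$. By Lemmas 4 and 5 and the bound $|v_j|\le10A_j$ for $j\ge1$, each of them satisfies
$$|Y_{j,S}|\le R_m\prod_{i\in S}q_i^2.\tag{7}$$

*Step 1: a vector field on $\ell^2$.* For a coordinate $x$ of level $m$, let
$$Q(q,x)=qR_m\operatorname{sat}\big(x/(q^2R_m)\big),\qquad Q(0,x)=0.$$
For $q\in[0,1]$, this function is bounded by $R_m$ and is $R_m$-Lipschitz in $q$. An increment $r$ in $x$ changes it by at most $\min\{2qR_m,r/q\}\le\sqrt{2R_mr}$.

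Differentiating the definition of $Y$ and using (7) gives
$$\dot Y_{j,S}=\sum_{\substack{i\notin S\\ i\ge\max(j,1)}}\frac\pi{s_i}Q(q_i,Y_{j,S\cup\{i\}})+\sum_{i\in S}\frac{4\pi}{s_i}\cos\Big(\frac{2\pi t}{s_i}\Big)Q(q_i,Y_{j,S}).\tag{8}$$
A coordinate of level $m$ is the argument of at most $2m$ terms of this system, all with $i\le m$. Each such term is bounded by $CR_m/s_m$ and is $CR_m/s_m^2$-Lipschitz in $t$. Since $R_m\le Cs_m$, its $\beta'$-Hölder norm in $(t,Y)$ is at most $CR_m^{1-\beta'}/s_m$.

By the choice of $P$, this bound is a constant times a positive power of $s_m$, so the norms of all terms are summable. Thus (8) defines a bounded $\beta'$-Hölder vector field on $\ell^2$. The same estimate applies to the output
$$V=\sum_j(R_j/s_j)\operatorname{sat}(Y_{j,\emptyset}/R_j).$$

By Lemma 4, an input changes $Y$ by at most $CJ^24^Js_J^{2-3/P}\le CR_J$. The pushes at time $J$ change only $Y_{J-1,\emptyset}$, by at most $4s_{J-1}^2\le CR_J$. Finally, $R_J\le Cs_J^{1/(1-\beta)}$.

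*Step 2: dimension.* Let $\mathcal K_J$ be the set of values of $Y$ over all times and all states of depth $J$ with $|c_0|\le3$. Let $\mathcal K$ be the closure of their union. It is compact by (7).

Popping all levels $i\ge J$ from a deeper state amounts to setting $\sigma_i=0$ for those levels. By Lemma 4 and (7), this changes $Y$ by at most $Cs_J$. So $\mathcal K$ lies within $Cs_J$ of $\bigcup_{J'\le J}\mathcal K_{J'}$. In particular, it lies within $Cs_J$ of a subspace of dimension at most $J^22^J=s_J^{-o(1)}$.

At any depth up to $J$, the graphs are fixed between successive multiples of $s_J/2$. Adding a cell of level $j$ changes a total length $l$ into at most $(1+24M_{j+1}^2)l+4s_j^2$. Hence each graph has total length at most $s_J^{-C}$.

On each such time interval, $Y$ is $s_J^{-C}$-Lipschitz in time and state. For time this follows from (8). For the state it follows from (5) and (6), applied to two states with the same $\sigma$, so that the last term of (6) is absent.

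There are only $8P$ registers and $2/s_J$ time intervals per period. Consequently, $s_J^{-C}$ balls of radius $Cs_J$ cover $\mathcal K$. Since $\log s_{J+1}/\log s_J\to1$, both hypotheses of the embedding theorem hold.

*Step 3: projection.* Take $\Pi$ with $\vartheta=\beta/\beta'$. The vector field (8) and the output $V$ induce bounded $\beta$-Hölder maps on $(\mathbb R/\mathbb Z)\times\Pi\mathcal K$ and $\Pi\mathcal K$. Their extensions are $F$ and $h$. ∎

### E. The Observer and Its Convergence

**Theorem 3.** For every $\alpha\in(0,1/2)$, there is a finite-dimensional time-invariant observer, with locally $\alpha$-Hölder dynamics and output and a prescribed initial state, that has the following property. If it is used in every channel of (1) and Assumptions 1 and 2 hold, then every solution is bounded and $X(t)\to X^*$. The observer depends only on $\alpha$.

Moreover, for given $D$ and $\delta$, we have $E_\alpha(w)=0$ for all sufficiently large $w$, and this infimum is attained.

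*Proof:* Choose $\beta\in(\alpha,1/2)$ and $\nu$ such that
$$1+2\alpha<\nu<\frac1{1-\beta}.$$
Take $F$ and $h$ from Lemma 6, and put $\rho_J=s_J^\nu$. Label the initial time by a large integer $J_0$, fixed in Step 3. The observer is
$$\hat\kappa=e+\mu h(\xi),\qquad\dot\mu=\min\{1,|e|\},\qquad\dot\xi=F(t,\xi)+u_c,\tag{9}$$
with $\mu(J_0)=1$ and $\xi(J_0)=\xi^*(J_0)$. Additional memory variables run the guide and produce the correction $u_c$. Explicit time is removed in Step 4.

*Step 1: memory.* On $[J,J+1)$, write $s=s_J$ and divide each window of level $J$ into nine equal phases. A memory vector $z$ is constant except during two kinds of phase.

In a *writing* phase, $z$ starts at zero and $\dot z=\eta G$. Here $G$ is a bounded $\beta$-Hölder function of time and the other variables, and it vanishes at the ends of the phase. We choose $\eta>0$ so small that the $\alpha$-Hölder norm of $\eta G$ is at most $s$.

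In a *rescaling* phase,
$$\dot z=2\omega\dot\omega\operatorname{sat}(z/\omega^2).\tag{10}$$
The smooth function $\omega(t)$ moves between two prescribed values in $[0,s]$ and is positive before the end of the phase. It satisfies $|\dot\omega|\le C$ and $|\ddot\omega|\le C/s$, with $\dot\omega=0$ at both ends. The right side of (10) is defined to be zero when $\omega=0$.

While $\omega>0$, equation (10) is Lipschitz in $z$. If $\|z\|\le\omega^2$ initially, its only solution keeps $z/\omega^2$ constant. So (10) multiplies $z$ by a prescribed factor, and it erases $z$ if $\omega$ ends at zero.

Writing with small $\eta$ and then rescaling thus *stores* $v=\int G\,dt$ as $z=s^2v/H$, where $H$ is a known bound on $\|v\|$. The value is read back by the bounded Lipschitz function $H\operatorname{sat}(z/s^2)$.

*Step 2: the program.* Embed each graph of the guide piecewise linearly in $\mathbb R^3$. A state of the guide is then a vector in $\mathbb R^{24P+1}$, whatever the depth. Its update over one window is Lipschitz in the state and the target. During the first phase, $\xi^*$ is Lipschitz in time and the state. Extend these maps to bounded Lipschitz maps on the ambient spaces.

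Put $a=\kappa/\mu$ and $\tilde e=e/\mu$. From $\dot e=\kappa-\hat\kappa$ and (9),
$$\dot{\tilde e}=-(1+\dot\mu/\mu)\tilde e+a-h(\xi).\tag{11}$$
In each phase, let $\varphi\ge0$ be a rescaled copy of a fixed smooth bump, supported inside the phase and having integral one. Integration by parts gives
$$\int\varphi a\,dt=\int\Big[\varphi\big((1+\dot\mu/\mu)\tilde e+h(\xi)\big)-\dot\varphi\,\tilde e\Big]dt.\tag{12}$$
In the right integrand, substitute $\min\{1,|e|\}$ for $\dot\mu$, replace $\mu$ by $\max\{\mu,1\}$, and truncate $\tilde e$ at $\pm J$. The integrand is then an admissible $G$. Call its integral $\bar a$.

We use three memory vectors. At the start of a window, the first holds the state of the guide and the other two are zero. The window is processed as follows.

| Phases | Action |
|---|---|
| 1, 2 | Store $\bar a$ and $\bar\xi=\int\varphi\operatorname{sat}((\xi-\xi^*)/\rho_J)\,dt$ in the second vector, using $H=1$ for $\bar\xi$. |
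| 3 | Apply $u_c=-\rho_J\varphi\bar\xi$. In all other phases, $u_c=0$. |
| 4, 5 | Store in the third vector the state of the guide at the start of the next window, for the target $\operatorname{sat}(\bar a)$. |
| 6 | Erase the first vector. |
| 7, 8 | Copy the third vector into the first, at the scale of the next window. |
| 9 | Erase the second and third vectors. |

Along every solution, this program executes a run of the guide exactly.

*Step 3: every solution follows the guide.* Suppose that $\|\xi-\xi^*\|\le\rho_J/2$ at the start of a window. While $\|\xi-\xi^*\|\le\rho_J$, the term $F(t,\xi)-F(t,\xi^*)$ and the at most two jumps of $\xi^*$ change this difference by at most
$$\epsilon_J=C\big(s_J\rho_J^\beta+s_J^{1/(1-\beta)}\big).$$
Both $1+\beta\nu$ and $1/(1-\beta)$ exceed $\nu$, and $C$ does not depend on the run. We can therefore fix $J_0$ so that $\epsilon_J\le\rho_{J+1}/8$ for all $J\ge J_0$.

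The saturation in $\bar\xi$ is then inactive, and $\rho_J\bar\xi$ is within $\epsilon_J$ of the initial difference. Phase 3 gradually subtracts this vector. So the difference stays at most $\rho_J/2+2\epsilon_J<\rho_J$, and it ends at most $2\epsilon_J\le\rho_{J+1}/2$. By induction,
$$\|\xi-\xi^*\|\le\rho_J\quad\text{on }[J,J+1).\tag{13}$$

*Step 4: regularity and time invariance.* The right side of (10) is bounded by $Cs$. Its time derivative is bounded by $C(\dot\omega^2+\omega|\ddot\omega|)\le C$. An increment $r$ in $z$ changes it by at most $C\min\{\omega,r/\omega\}\le C\sqrt r$. Hence its $\alpha$-Hölder norm is at most $Cs^{1-2\alpha}$.

The correction $-\rho_J\varphi\operatorname{sat}(z/s^2)$ has $\alpha$-Hölder norm at most $Cs^{\nu-1-2\alpha}$. All memory and correction terms vanish at the ends of their phases. Together, those on $[J,J+1]$ therefore have $\alpha$-Hölder norm at most $Cs_J^{c}$, jointly in time and state, for some $c>0$.

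Add a state $\lambda$ with $\dot\lambda=-\lambda$ and $\lambda(J_0)=e^{-J_0}$. In the memory and correction terms, replace $t$ by $-\log\lambda$, and set these terms to zero for $\lambda\notin(0,e^{-J_0})$. The resulting map has $\alpha$-Hölder norm at most
$$C\sum_J\exp(J+1)\,s_J^c<\infty$$
on the whole state space, including $\lambda=0$.

The map $F$ needs only $t\bmod1$. Generate this phase by a harmonic oscillator, and extend $F$ from the circle to the plane. The observer is now time-invariant and locally $\alpha$-Hölder. Its vector field has linear growth, so all solutions exist for all future times.

*Step 5: convergence.* Since $a$ and $h$ are bounded, (11) shows that $\tilde e$ is bounded. The truncation in (12) is therefore eventually inactive.

Suppose that $\mu\to\infty$. Then eventually $|a|\le1$ and $|\dot a|\le\delta/\mu+D/\mu^2\le1/2$. Each target is an average of $a$ over part of its window, so Lemma 5 applies. With (13), it gives
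$$|a-h(\xi)|\le C(s_{J-1}+\rho_J^\beta)\quad\text{on }[J,J+1)$$
for large $J$. Since $\mu(t)\le t$, the forcing term in
$$\dot e=-e+\mu\,(a-h(\xi))$$
is integrable. Then $|e|$ is integrable and $\mu$ is bounded, a contradiction.

Thus the nondecreasing function $\mu$ is bounded. It follows that $e$ and $\dot e$ are bounded and that $\min\{1,|e|\}$ is integrable. Barbalat's lemma gives $e\to0$. The memory and clock variables are bounded by construction, and $\xi$ is bounded by (13). Lemma 1 now proves the first assertion.

If $D$ and $\delta$ are given, replace $\mu$ by the constant $\max\{1,D,2\delta\}$. The closed loop then has finite $\alpha$-gain. Lemma 5 and (13) give $a-h(\xi)\to0$, so again $e\to0$ and $X\to X^*$. ∎

**Remark 2.** By Theorems 1(b) and 3, the critical Hölder exponent for exact resilience with bounded states is $1/2$. Theorem 3 is an existence result. Its observer needs exact initialization and stores information at vanishing amplitudes, and no robustness to measurement noise is claimed.

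## V. An example

Consider the four-generator dispatch problem of [1], with the drift cancelled and the actuator attack $2\cos2t$. This attack belongs to the class with $D=2$ and $\delta=4$.

At gain $w=50$, condition (2) holds for $\alpha=1$ and for $\alpha=3/4$. By Theorem 1, every algorithm with this gain has worst-case error over the class at least $2.5\times10^{-5}$ and $2.5\times10^{-9}$, respectively. As $w$ grows, Theorem 2 shows that the optimal errors have orders $w^{-2}$ and $w^{-4}$.

For observer (3), Lemma 2 gives $\limsup\|e\|<4.9\times10^{-4}$ when $m=6$, and $\limsup\|e\|<2\times10^{-6}$ when $m=10$. The same bound on the $\frac12$-gain holds in both cases. With the observer of Theorem 3, the generator outputs converge exactly to the optimal dispatch.

## VI. Conclusions

Under Assumptions 1 and 2, the $O(1/w_0)$ guarantee of [1] has been replaced by the optimal order $(\delta/w^2)^{1/(2\alpha-1)}$ for $1/2<\alpha\le1$ and large gain $w$. For $\alpha<1/2$, a suitably initialized finite-dimensional observer removes the error entirely, with bounded states and without knowledge of the attack bounds. At $\alpha=1/2$, the infimum of the error is zero at a sufficiently large fixed gain, but we have not decided whether an algorithm of finite order attains it. It also remains open whether Theorem 3 can hold for arbitrary initial states of the observer.

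## References

[1] X. Cai, X. Nan, and B. Gao, "Resilient distributed resource allocation algorithm under false data injection attacks," arXiv:2212.02825, 2022.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[3] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[4] B.-Z. Guo and Z.-L. Zhao, "On the convergence of an extended state observer for nonlinear systems with uncertainty," *Syst. Control Lett.*, vol. 60, 2011.

[5] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[6] Y. Shtessel, M. Taleb, and F. Plestan, "A novel adaptive-gain supertwisting sliding mode controller: Methodology and application," *Automatica*, vol. 48, 2012.

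[7] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[8] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[9] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[12] B. R. Hunt and V. Yu. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity*, vol. 12, 1999.

[13] L. R. Marino, "General theory of metastable operation," *IEEE Trans. Comput.*, vol. C-30, 1981.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
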